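\documentclass[a4paper,12pt,headings=small,abstract]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{How Efficient Can Learning from Rewards Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Spikes, neurons and samples in Gaussian single-index models}

\begin{document}
\maketitle

\begin{abstract}
A reward-modulated model of spike-timing-dependent plasticity is known to approximate gradient descent when each training sample triggers very many spikes. We ask how many samples are needed when the number $n$ of spikes per sample is limited. We consider a network with $M$ first-layer neurons, rewards of finite precision, and a noisy single-index teacher with $d$-dimensional Gaussian inputs and a known link of generative exponent $k$. For $M\ge2$ and $k+2\le n\le d$, a local rule with binary rewards learns from
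\[
\frac{d^2}{n}\Bigl(\frac{d}{\sqrt{\min(nM,d)}}\Bigr)^{\max(k-2,0)}
\]
samples, up to logarithmic factors. If $k\le2$ or $n\le\min(M,\sqrt d)$, then no one-pass learner that sees the data only through the rewards improves on this by more than logarithmic factors, whatever its depth, memory and computing power. Among local rules with Gaussian spike-time noise, the same is true whenever $nM\le d$.
\end{abstract}

\section{Introduction}

An artificial neural network obtains a full gradient from every training sample. A biological neural network (BNN) may have to make do with much less, namely with a reward that tells all synapses at once how well the network has just done. It is natural to ask what this restriction costs.

Schmidt-Hieber \cite{SH} derived a zero-order method from spike-timing-dependent plasticity (STDP) and asked how the slowness of such methods fits with the efficiency of the brain. Our starting point is the reply of Christensen and Kallsen \cite{CK}. They let each sample trigger $n$ updates and show that a gradient flow emerges as $n\to\infty$. Their error bound is small only if $n$ exceeds the number of connections. Moreover, it compares the rule with stochastic gradient descent (SGD), which need not be the best use of the rewards.

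The number of samples needed has been studied for linear regression in dimension $d$. It is of order $d^2$ with two loss evaluations per sample \cite{SK}, and $n\le d$ forward gradient steps per sample reduce it to $d^2/n$ \cite{DS}. See \cite{DJWW} for a similar trade-off in convex optimization. The authors of \cite{DS} name single-index models as a natural next step.

In this paper we treat noisy Gaussian single-index models with a known link. Their difficulty is measured by the generative exponent $k$ of \cite{DPLB}. Section \ref{s:model} describes the setting. Its resources are the number $K$ of samples, the number $n\le d$ of spikes per sample and the number $M$ of first-layer neurons. Put
\begin{equation}\label{e:rate}
N:=\min(nM,d),\qquad K_*:=\frac{d^2}{n}\Bigl(\frac d{\sqrt N}\Bigr)^{(k-2)_+}.
\end{equation}
In Section \ref{s:upper} we show that, for $M\ge2$ and $n\ge k+2$, an STDP rule with binary rewards learns from $K_*$ samples. Here and in the rest of the introduction we ignore logarithmic factors. Section \ref{s:lower} contains the main result, a lower bound for every one-pass learner that sees the data only through rewards of finite precision. It matches $K_*$ if $k\le2$ or $n\le\min(M,\sqrt d)$. Thus, with few spikes and many neurons, a local rule makes optimal use of the rewards. A second lower bound shows that $K_*$ is optimal among local rules with Gaussian spike-time noise if $M\le n$ and $nM\le d$. For $k\ge3$ we have no matching bound when both $n>\sqrt d$ and $nM>d$.

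Several ideas come from earlier work. With full access to the data, $d^{\max(1,k/2)}$ samples suffice for efficient algorithms based on partial traces \cite{DPLB} or on smoothing and weight perturbation \cite{DNGL,CWLYW}. It is explained in \cite{JKMS} that partial traces and smoothing exploit the length of the input. Our rule estimates this length from the rewards. Dudeja and Hsu \cite{DH} prove communication lower bounds of order $d^{\lceil(k+1)/2\rceil}$ for tensor PCA and related problems, where a message may depend on many samples. In our setting the total number of rewards turns out to be at least $d^{k/2+1}$ for $n\le\sqrt d$, for odd as well as even $k$. Bounding the Fisher information of a short message is the method of \cite{BHO}, and the passage to mutual information is as in \cite{ALPC}. Our main new step is to show that, for most teachers, this Fisher information is polynomially smaller than its worst-case value if $k\ge2$ and $n\le\sqrt d$, and that the remaining teachers can be cut off.

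\section{The multiple-spike model revisited}\label{s:model}

In \cite{CK} a sample $(X,Y)$ is processed in $n$ rounds, which we call spikes. At spike $\ell$ the parameters are perturbed by a vector $U_\ell$ of independent uniform spike-time jitters. The network incurs a loss $L_\ell$, and the update is
\begin{equation}\label{e:CK}
\theta_\ell=\theta_{\ell-1}+\alpha\,(L_\ell-L_{\ell-1})\bigl(e^{-U_\ell}-e^{U_\ell}\bigr),
\end{equation}
with exponentials taken coordinatewise. This rule has two features. The data act on the parameters only through one scalar per spike, and each synapse combines this scalar only with its own jitter. We define one class of learners by the first feature and a smaller class by both.

A \emph{reward-driven learner} goes once through $K$ independent samples and spends $n$ spikes on each. Before each spike it chooses a matrix $W\in\R^{M\times d}$ of first-layer weights and a measurable function $\mathsf r$ with at most $d$ values. It then receives the reward $\mathsf r(WX,Y)$. These choices, as well as the final output, a unit vector $\hat w\in\R^d$, may depend in any way on the earlier rewards and on independent randomness.

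The function $\mathsf r$ stands for all higher layers together with the loss. For $M\ge d$ the reward can be any function of the sample with at most $d$ values. Rewards with $d^C$ values are covered by multiplying $n$ by a constant. Hence \eqref{e:CK}, with losses rounded to $O(\log d)$ bits, is reward-driven for every network with a linear first layer. Rules in which a synapse reads its own input $X_i$ are not.

A \emph{local learner} is a reward-driven learner of the following kind. It keeps weight vectors $\theta_1,\dots,\theta_M$, which start as independent uniform unit vectors. At each spike the rows of $W$ are $\theta_i+U_i$ with fresh independent jitters $U_i$. The update is
\begin{equation}\label{e:local}
\theta_i\leftarrow\theta_i+c_i\,\varphi(U_i),
\end{equation}
and the vectors may be rescaled between spikes. The scalars $c_i$, the scaling factors and the functions $\mathsf r$ depend only on the rewards so far, on the lengths $|\theta_i|$, and on randomness independent of the jitters and the initial weights. The output lies in the span of the $\theta_i$. We consider two kinds of jitter:
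\begin{itemize}
\item \emph{uniform jitter}, where $U_i$ is uniform on $[-\sqrt{3/d},\sqrt{3/d}]^d$ and $\varphi(u)=e^u-e^{-u}$, which is the window in \eqref{e:CK};
\item \emph{Gaussian jitter}, where $U_i\sim\mathcal N(0,I_d/d)$ and $\varphi(u)=u$.
\end{itemize}

The data come from a noisy teacher neuron. We have $X\sim\mathcal N(0,I_d)$, and $Y$ is produced by a fixed, known Markov kernel from the potential
\begin{equation}\label{e:teacher}
\vartheta\,w\cdot X+\sqrt{1-\vartheta^2}\,\xi .
\end{equation}
Here $w$ is an unknown unit vector, $\vartheta\in(0,1)$ is fixed and $\xi$ is independent standard normal noise. We assume that $Y$ is not independent of $X$. With the orthonormal Hermite polynomials $h_j$, put
\[
\zeta_j(Y):=\E[h_j(w\cdot X)\mid Y],\qquad k:=\min\{j\ge1:\zeta_j\ne0\}.
\]
Linear regression with Gaussian errors has $k=1$, and the absolute value of \eqref{e:teacher} has $k=2$. Every $k$ occurs \cite{DPLB}, because the noise $\xi$ only multiplies $\zeta_j$ by $\vartheta^j$. In particular $\|\zeta_j\|_2\le\vartheta^j$.

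Throughout, $d$ is large. Constants depend only on the kernel, on $\vartheta$ and on the accuracy parameters $\varepsilon,\delta$ below. The letter $\lambda$ denotes a constant power of $\log d$, which may change from line to line. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|_p$ for $L^p$ norms. We often use hypercontractivity \cite{BGL}: a real or complex polynomial $P$ of degree $j$ in Gaussian variables satisfies $\|P\|_p\le(p-1)^{j/2}\|P\|_2$ for $p\ge2$. For instance, $\|\zeta_j\|_p\le(p-1)^{j/2}$.

\section{Learning from binary rewards}\label{s:upper}

In \eqref{e:CK} all spikes play the same role. We instead use the first spikes of each sample to set the learning rate for the remaining ones.

\begin{theorem}\label{t:upper}
Let $\varepsilon\in(0,1/4]$, $M\ge2$ and $k+2\le n\le d$. For uniform as well as for Gaussian jitter, there is a local learner with rewards in $\{-1,1\}$ that uses at most $(\log d)^CK_*$ samples and satisfies
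\[
P\bigl(|\hat w\cdot w|\ge1-\varepsilon\bigr)\ge1-\varepsilon
\]
for every unit vector $w$. The constant $C$ does not depend on $d,n,M$.
\end{theorem}

For $k\ge2$ and $nM\le d$ we have $K_*=d^k/(n^{k/2}M^{k/2-1})$. For $k\ge3$, additional spikes therefore pay off more than proportionally. The rule can also be faster than the method that \eqref{e:CK} approximates. In the settings of \cite{BGJ,BS}, online SGD needs at least $d^{k-1}$ samples up to logarithmic factors. The rate $K_*$ is polynomially smaller if $k\ge5$ and $M\ge d$, already for $n=k+2$. It is also smaller for $k\ge3$ and $M=2$ once $n\gg d^{2/k}$. We do not claim that the brain uses the particular rewards chosen below.

\begin{proof}[Proof of Theorem \ref{t:upper}]
Write $k-1=2q+r$ with $r\in\{0,1\}$ and set
\[
p:=\Bigl\lfloor\frac{n-2}{q+1}\Bigr\rfloor,\quad M':=\min\bigl(M-1,\lceil d/n\rceil\bigr),\quad \Gamma:=(\log d)^{k+2},\quad\tau:=\frac{\sqrt N}d .
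\]
Let $\gamma:=\E[u\varphi(u)]$, where $u$ is one coordinate of a jitter. Then $p\asymp n$, $pM'\asymp N$ and $\gamma\asymp1/d$.

\emph{The rule.} One neuron is plastic. Its weight vector $\theta$ is normalized after each sample and is the output. Another $M'$ neurons have weights zero and respond through their jitter alone. At spike $\ell$ let
\[
v_\ell:=(\theta+U_\ell)\cdot X,\qquad z_\ell:=\frac1{\sqrt{M'}}\sum_{i=1}^{M'}\bigl((U_{\ell,i}\cdot X)^2-1\bigr).
\]
The reward $R_\ell$ is a random sign whose conditional mean is $s_\ell/\Gamma$, truncated to $[-1,1]$. We take $s_1=v_1^{k-1}$ and $s_2=v_2^r$. Then follow $q$ blocks of $p$ spikes with $s_\ell=z_\ell$. No update is made so far. Let $T_i$ be $p^{-1/2}$ times the sum of the rewards in block $i$, and put
\[
F:=\Gamma R_1+\Gamma^{q+1}R_2T_1\cdots T_q .
\]
In a last block of $p$ spikes we take $s_\ell=\zeta_k(Y)v_\ell$ and update
\[
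\theta\leftarrow\theta+\eta\,\frac{\Gamma F}{p\gamma}\,R_\ell\,\varphi(U_\ell).
\]
Any further spikes are ignored. The step size $\eta$ is chosen below.

\emph{One sample.} Fix the unit vector $\theta$ at the start of a sample and put $m:=\theta\cdot w$. Let $\eta\Delta$ be the sum of the updates. Call a quantity negligible if it is $O(d^{-C})$ for every $C$. Outside an event of negligible probability, standard tail bounds give $|X|^2=d+O(\sqrt d\log d)$, $|\zeta_k(Y)|\le(\log d)^k$ and $z_\ell=O(\log^2d)$. They also show that $\theta\cdot X$, $U_\ell\cdot X$, $\varphi(U_\ell)\cdot X$ and $T_i$ are $O(\log d)$, so that $|F|\le\lambda$.

Let $D:=\lambda d^2/n$ with a sufficiently high power $\lambda$, and assume $d^{-2k-2}\le\eta\le1/D$. Then, outside the same event, $\theta\cdot X$ changes by at most $1$ during the last block, and no truncation occurs. All variables have moments bounded by powers of $d$. Truncation therefore changes the following expectations by negligible amounts only, and we ignore it in computing them.

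Since $\varphi(U_\ell)$ is centered, the conditional mean of $\Gamma R_\ell\varphi(U_\ell)$ in the last block is $\gamma\zeta_k(Y)X$, whatever the current weights are. Hence $\E\Delta=\E[\zeta_k(Y)FX]$. Moreover,
\[
\E[F\mid X,Y]=\E[v_1^{k-1}\mid X]+(\theta\cdot X)^r\bigl(\sqrt{pM'}\,(|X|^2/d-1)\bigr)^q
\]
is a polynomial of degree $k-1$ in $X$. By the definition of $k$, the expectation $\E[\zeta_k(Y)(w\cdot X)^i]$ vanishes for $i<k$, and for $i=k$ it equals $\beta:=\sqrt{k!}\,\E\zeta_k^2>0$. The part of $X$ orthogonal to $w$ is independent of $(w\cdot X,Y)$. So for a polynomial $P$ of degree $k$ with leading homogeneous part $P_k$, we have $\E[\zeta_k(Y)P(X)]=\beta P_k(w)$. Up to a negligible error this yields
\begin{equation}\label{e:mean}
\E\Delta=\beta\mu(m)w,\qquad\mu(m):=\E(m+U_1\cdot w)^{k-1}+m^r\bigl(\sqrt{pM'}/d\bigr)^q .
\end{equation}
Put $f(x):=x^{k-1}+\tau^qx^r$. The jitter is symmetric, so $\mu(m)\ge cf(m)$ for $m\ge0$. For even $k$ the function $\mu$ is odd. For odd $k$ we have $\mu\ge c\tau^q$ everywhere.

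The vector $\Delta-F\zeta_k(Y)X$ is $\Gamma F/(p\gamma)$ times a sum of $p$ martingale differences. Their components along a fixed unit vector $u$ have $L^8$ norm $O(d^{-1/2})$. Burkholder's inequality gives $\|\Delta\cdot u\|_4^2\le D/d$, and summing over a basis gives $\||\Delta|\|_4^2\le D$.

Let $m'$ be the overlap with $w$ after normalization. We have $|\theta+\eta\Delta|=1+\eta\Delta\cdot\theta+h$ with $0\le h\le\eta^2|\Delta|^2/2$. Therefore
\begin{align*}
m'-m&=\eta\Delta\cdot w-m'(\eta\Delta\cdot\theta+h)\\
&=\eta\Delta\cdot(w-m\theta)-mh-(m'-m)(\eta\Delta\cdot\theta+h).
\end{align*}
Using $\eta^2D\le1/d$, we obtain from the two lines
\begin{equation}\label{e:step}
\begin{split}
\E(m'-m)^2&\le C\eta^2D/d,\\
\bigl|\E(m'-m)-\eta\beta\mu(m)(1-m^2)\bigr|&\le C\eta^2D\,(|m|+1/d).
\end{split}
\end{equation}

\emph{Many samples.} We use the following observation on the Doob decomposition of the overlaps $m_t$. Let $a\le a'$ and $m_0\ge a$. Suppose that the drift is at least $b>0$ on $[a-s,a'+s]$ and at least $-s/2$ to the right of this interval. As long as the martingale part stays in $[-s/4,s/4]$, we have
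\begin{equation}\label{e:cross}
m_t\ge\min(a',\,a+tb-s/4).
\end{equation}
This follows by induction on $t$, starting from the last visit to the right of the interval if there was one.

Choose a power $x_0$ of $2$ as follows. For even $k$ it is the largest one below $\varepsilon/(4\sqrt d)$. For odd $k\ge3$ it is the smallest one above $2\sqrt{\tau/\varepsilon}$. For $k=1$ it is $1/8$. With probability at least $1-\varepsilon/4$, the initial overlap satisfies $|m|\ge x_0$ for even $k$ and $m\ge-x_0$ for odd $k$. For even $k$ we may assume $m\ge x_0$, because \eqref{e:step} is invariant under a change of sign.

We run one stage for each $x=x_0,2x_0,\dots,1/8$, with $\eta=c_0f(x)/(xD)$ and a small constant $c_0$. This $\eta$ lies in the range assumed above, since $f(x)/x\le16$. Take $a=x$, $a'=2x$ and $s=x/2$, except that $a=-x$ in the first stage for odd $k$. On $[a-s,a'+s]$ we have $\mu\ge cf(x)$. By \eqref{e:step}, the drift there is at least $c\eta f(x)$ if $c_0$ is small. To the right it is at least $-C/d\ge-s/2$. We let the stage last $\lceil Cx/(\eta f(x))\rceil$ samples. Its martingale part then has variance at most $Cc_0/d$. By Doob's inequality and \eqref{e:cross}, the stage ends with $m\ge2x$, except with probability $Cc_0/(dx^2)$. These probabilities sum to at most $\varepsilon/4$ for small $c_0$.

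A final stage with $a=1/4$, $a'=1-\varepsilon$, $s=\varepsilon/2$ and $\eta=c_0/D$ takes $O(D)$ samples and fails with probability $O(1/d)$. Each of the $O(\log d)$ earlier stages takes $O(Dx^2/f(x)^2)$ samples. By the choice of $x_0$ this is $O(D\tau^{-(k-2)_+})$, which is at most $\lambda K_*$.
\end{proof}

\section{The limits of learning from rewards}\label{s:lower}

The rule of Section \ref{s:upper} forgets each reward at the end of the sample, and it trains a single neuron. One might expect a deep network with a perfect memory of all rewards and jitters to do much better. Our main result shows that it cannot if there are few spikes.

Fix $\delta\in(0,1)$. We call a learner \emph{successful} if $P(|\hat w\cdot w|\ge\delta)\ge\delta$ when $w$ is uniform on the sphere.

\begin{theorem}\label{t:lower}
Let $M\ge1$ and $1\le n\le d$. Every successful reward-driven learner uses
\[
K\ge(\log d)^{-C}\,\frac{d^2}{n}\Bigl(\frac d{n+\sqrt N}\Bigr)^{(k-2)_+}
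\]
samples, where $C$ does not depend on $d,n,M$. In particular, after enlarging $C$, we have $K\ge(\log d)^{-C}K_*$ if $k\le2$ or $n\le\min(M,\sqrt d)$.
\end{theorem}

With more spikes than neurons, the rate $K_*$ remains optimal for local learners in the following range.

\begin{theorem}\label{t:local}
Let $M\le n$ and $nM\le d$. Every successful local learner with Gaussian jitter uses $K\ge(\log d)^{-C}K_*$ samples, where $C$ does not depend on $d,n,M$.
\end{theorem}

Together with Theorem \ref{t:upper}, these bounds show what the repeated spikes of \cite{CK} are worth, up to logarithmic factors. If $k\ge2$, $nM\ge d$ and $k+2\le n\le\sqrt d$, the optimal total number of spikes is $nK_*=d^{k/2+1}$. In a wide network, repetition thus saves samples but not spikes. If $nM\le d$ and $k\ge3$, it reduces the total number of spikes that a local learner with Gaussian jitter needs by the factor $n^{k/2-1}$.

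Both proofs start with the same preparations. We may assume $K\le d^{k+1}$. Let $P_w$ be the law of a sample, and let $P_0$ be the product of its two marginals. The density of $P_w$ with respect to $P_0$ is $\sum_{j\ge0}\zeta_j(Y)h_j(w\cdot X)$, as one sees by integrating against products of Hermite polynomials and functions of $Y$. Its squared $L^2(P_0)$ norm is at most $1/(1-\vartheta^2)$.

Condition on the past and on the learner's randomness. The vector $R$ of the $n$ rewards for the next sample has at most $d^n$ values. Put
\[
B:=(n+2k+4)\log d .
\]
The values with $P_0$-probability below $e^{-B}$ have total $P_0$-probability at most $d^{-2k-4}$. By the Cauchy--Schwarz inequality, their total $P_w$-probability is $O(d^{-k-2})$. We replace them by the value that is most likely under $P_0$. Over all samples, this changes the success probability by $O(1/d)$. Orthonormalizing the rows of the successive matrices $W$, we see that $R$ is now \emph{regular} in the following sense:
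\begin{enumerate}
\item[(i)] $R$ is a function of $Y,e_1\cdot X,\dots,e_N\cdot X$, where the $e_i$ are orthonormal and each $e_i$ is a function of $Y,e_1\cdot X,\dots,e_{i-1}\cdot X$;
\item[(ii)] every value of $R$ has $P_0$-probability at least $e^{-B}$.
\end{enumerate}

Let $V:=X+\mathrm iX'$, where $X'$ is an independent standard Gaussian vector. Products of complex vectors are bilinear, without conjugation. For unit vectors $w$ we have $\sqrt{j!}\,h_j(w\cdot X)=\E[(w\cdot V)^j\mid X]$. Hence the likelihood ratio of $R$ is
\begin{equation}\label{e:lr}
\Lambda_w=1+\sum_{j\ge k}\frac1{\sqrt{j!}}\,\E_0\bigl[\zeta_j(Y)(w\cdot V)^j\mid R\bigr].
\end{equation}
In $L^2(P_0)$ the $j$th term has norm at most $\vartheta^j$, and its gradient along the sphere has norm at most $\vartheta^j\sqrt{jd}$. We fix $J=O(\log d)$ such that the terms with $j>J$ contribute at most $d^{-k}$ to both series.

Under $P_0$, the variables $V_i:=e_i\cdot V$ are independent complex Gaussians and are independent of $Y$. Given $Y,V_1,\dots,V_N$, the law of the remaining part of $V$ is invariant under multiplication by complex numbers of modulus one. This part may therefore be set to zero in conditional expectations of polynomials in $V$. In particular, for such a polynomial $P$ and a function $f$ of $Y,V_1,\dots,V_N$,
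\begin{equation}\label{e:trace}
\E_0[f\,(V\cdot V)^iP(V)\mid R]=\E_0[f\,Q^iP(V)\mid R],\qquad Q:=V_1^2+\dots+V_N^2 .
\end{equation}
Note that $\|Q\|_2^2=8N$.

\begin{proof}[Proof of Theorem \ref{t:lower}]
By fixing its randomness we may assume that the learner is deterministic. We use the inequality
\begin{equation}\label{e:change}
P(A)\le\frac{\mathrm{KL}(P\,\|\,P')+\log2}{\log(1/P'(A))},
\end{equation}
which follows from data processing.

Let $\lambda$ be as in Lemma \ref{l:fisher} below, and suppose first that there is an $L$ with
\begin{equation}\label{e:L}
B+\sqrt N+\log^2d\le L\le d/\lambda .
\end{equation}
Put $\varrho:=\frac12\sqrt{L/d}$. For each history of rewards, the lemma gives a subset $G$ of the sphere with measure at least $1/2$. We now modify the model. The next reward vector is drawn with likelihood ratio
\[
\tilde\Lambda_w:=\Lambda_w\cos^2a(w)+\sin^2a(w),\qquad a(w):=\frac\pi2\min\Bigl\{1,\Bigl(\frac{2\dist(w,G)}\varrho-1\Bigr)_+\Bigr\}.
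\]
Thus $\tilde\Lambda_w=\Lambda_w$ if $\dist(w,G)\le\varrho/2$, and $\tilde\Lambda_w=1$ if $\dist(w,G)\ge\varrho$. We have $|\nabla a|\le\pi/\varrho$, where $\nabla$ is the gradient along the sphere. For almost every $w$ with $\dist(w,G)<\varrho$, Lemma \ref{l:fisher} gives
\[
\E_0\frac{|\nabla\tilde\Lambda_w|^2}{\tilde\Lambda_w}\le2\,\E_0\frac{|\nabla\Lambda_w|^2}{\Lambda_w}+8|\nabla a|^2\,\E_0(\Lambda_w-1)^2\le C\lambda B\Bigl(\frac Ld\Bigr)^{k-1}.
\]
For the other $w$ the left side vanishes.

Let $H$ be the whole reward history in the modified model, and let $p_w(h)$ be its probability function. The scores of successive samples are martingale differences, so their Fisher informations add up. The logarithmic Sobolev inequality on the sphere \cite{BGL} states that $\operatorname{Ent}(p)\le\frac1{2(d-1)}\int|\nabla p|^2/p$ for positive Lipschitz functions $p$ and the uniform probability measure. We apply it to each function $w\mapsto p_w(h)$ and sum over $h$. This bounds the mutual information:
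\begin{equation}\label{e:MI}
I(w;H)\le\frac{C\lambda KB}d\Bigl(\frac Ld\Bigr)^{k-1}.
\end{equation}

Let $A$ be the event that $|\hat w\cdot w|\ge\delta$, or that $\dist(w,G)>\varrho/2$ for one of the $K$ sets $G$ met along the history. The two models agree on the complement of $A$. So $A$ has the same probability in both, and this is at least $\delta/2$. By concentration on the sphere, the points at distance more than $t$ from a set of measure at least $1/2$ have measure at most $2e^{-dt^2/2}$. If $w$ and $H$ were independent, $A$ would therefore have probability at most
\[
2Ke^{-L/32}+4e^{-d\delta^2/2}\le e^{-L/64}.
\]
Now \eqref{e:change} gives $I(w;H)\ge cL$. With \eqref{e:MI} we conclude that
\[
K\ge\frac{c\,d^k}{\lambda BL^{k-2}} .
\]
The claim follows by taking the smallest $L$ in \eqref{e:L} if $k\ge2$, and the largest one if $k=1$.

If \eqref{e:L} has no solution, then $d/n$ is at most a power of $\log d$, and it suffices to show $K\ge cd$. The full data carry at most $K\log(1/(1-\vartheta^2))$ nats of information about $w$. So $K\ge cd$ follows from \eqref{e:change} with $A=\{|\hat w\cdot w|\ge\delta\}$.
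\end{proof}

For local learners we follow the information about a weakly correlated copy of $w$ rather than about $w$ itself.

\begin{proof}[Proof of Theorem \ref{t:local}]
By Theorem \ref{t:lower} we may assume $k\ge3$. With $\tau:=\sqrt N/d$ we then have $K_*=M\tau^{-k}$. We fix the learner's randomness other than the jitters and the initial weights. Note that $M\le\sqrt d$.

After sample $t$, we describe the weights by their coordinates with respect to the orthonormal rows of a matrix $\Theta_t\in\R^{M\times d}$. The matrix $\Theta_0$ is uniformly distributed and independent of the initial coordinates. Orthonormalizing the jitters of sample $t$ extends $\Theta_{t-1}$ by a matrix $E_t$ with $N':=\min(nM,d-M)$ rows. By rotation invariance, $E_t$ is a uniform frame orthogonal to $\Theta_{t-1}$ and is independent of the array $S_t$ of jitter coordinates. Given the initial coordinates, the earlier rewards and $S_1,\dots,S_t$, the reward vector $R_t$ is a fixed function of $(Y,\Theta_{t-1}X,E_tX)$. By \eqref{e:local}, the rows of $\Theta_t$ can be chosen as linear combinations of those of $\Theta_{t-1}$ and $E_t$, with coefficients determined by the same data and $R_t$. We make $R_t$ regular as above, with $M+N'\le2N$ in place of $N$.

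Set
\[
L_0:=M\log^2d,\qquad u_*:=\tau\log^3d,\qquad\rho^2:=\frac{L_0}{du_*}=\frac{\sqrt{M/n}}{\log d}.
\]
Let $\tilde w:=\rho w+\sqrt{1-\rho^2}\,w'$, where $w'$ is an independent uniform unit vector orthogonal to $w$. We condition on $w$ and $\tilde w$. We modify the process by drawing all samples from $P_0$ after the first time $t$ at which $|\Theta_tw|^2>u_*$ or $|\Theta_t\tilde w|^2>L_0/d$. The \emph{record} consists of the initial coordinates, of $\Theta_0\tilde w$, and of $(S_t,E_t\tilde w,R_t)$ for $t\le K$. It determines every $\Theta_t\tilde w$. Let $\mathbb P$ be its law in the modified process, and $\mathbb P_0$ its law when all samples come from $P_0$. We claim that
\begin{equation}\label{e:KLrec}
\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le\lambda K\tau^k .
\end{equation}

To see this, condition on the entire past at a time before the switch, and on $S_t$. Complete the rows of $\Theta_{t-1}$ and $E_t$ uniformly at random to an orthonormal basis. In this basis the teacher is $m+\alpha a+\alpha'b$. Here $m=\Theta_{t-1}w$ occupies the first $M$ coordinates. The unit vector $a$ is the direction of the last $d-M$ coordinates of $\tilde w$, and it is uniform in these coordinates. Given $a$, the unit vector $b$ is uniform in the same coordinates and orthogonal to $a$. The coefficients satisfy $|\alpha'|\le1$ and
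\[
|\alpha|=\frac{|\rho-m\cdot\Theta_{t-1}\tilde w|}{\sqrt{1-|\Theta_{t-1}\tilde w|^2}}\le4\rho .
\]
The conditional law of $(S_t,E_t\tilde w)$ is the same in both processes and depends on the past only through the record. Under $P_0$, the vector $R_t$ is independent of $a$. By the chain rule, convexity and $\mathrm{KL}\le\chi^2$, it suffices to show that
\begin{equation}\label{e:avg}
\E_a\E_0\bigl(\E_b\Lambda_{m+\alpha a+\alpha'b}-1\bigr)^2\le\lambda\tau^k .
\end{equation}

Odd moments of $b\cdot V$ with respect to $b$ vanish. The even ones are
\[
\E_b(b\cdot V)^{2i}=c_i\Bigl(V\cdot V-\sum_{l\le M}V_l^2-(a\cdot V)^2\Bigr)^i,\qquad0\le c_i\le(4i/d)^i .
\]
We insert this into \eqref{e:lr} and use \eqref{e:trace}. Put $Q':=\sum_{M<l\le M+N'}V_l^2$. For $j\le J$, the $j$th term becomes a sum of at most $\lambda^j$ expressions
\[
\E_0\bigl[\zeta_j(Y)(m\cdot V)^r(Q')^i(a\cdot V)^s\mid R\bigr],\qquad r+2i+s=j,
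\]
with coefficients of size at most $\lambda^jd^{-i}(|\alpha|+d^{-1/2})^s$.

We apply Lemma \ref{l:chaos} below with $\nu=0$, $L=B+\sqrt{2N}\le\lambda n$ and $f=\zeta_j(Y)(m\cdot V)^r(Q')^i$. Hypercontractivity gives $\|f\|_8\le\lambda^j|m|^rN^{i/2}$. The lemma concerns a uniform vector on the full sphere, but $a$ can be realized as the normalized projection of such a vector. Their distance is independent of $a$ and has second moment at most $2M/d$. So it is at most $\varrho=\frac12\sqrt{L/d}$ with probability at least $1/2$. The bound of the lemma therefore holds for $a$, up to a factor $\sqrt2$. Each expression, with its coefficient, has $L^2$ norm at most
\[
\lambda^j|m|^r\tau^i\bigl((\rho^2+1/d)\,n/d\bigr)^{s/2}\le(\lambda\tau)^{j/2},
\]
because $|m|^2\le u_*$ and $\rho^2n/d\le\tau$. As $\tau\le d^{-1/2}$, summing over $j\ge k$ proves \eqref{e:avg} and hence \eqref{e:KLrec}.

Let $A$ be the event that $|\Theta_t\tilde w|^2>L_0/d$ for some $t\le K$. When all samples come from $P_0$, each $\Theta_t$ is uniformly distributed. The moments of $d|\Theta_t\tilde w|^2$ are then at most those of a $\chi^2_M$ variable, so
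\[
\mathbb P_0(A)\le(K+1)2^{M/2}e^{-L_0/4}\le e^{-L_0/8}.
\]
In the unmodified process, success implies that there is a first time $t$ with $|\Theta_tw|^2>u_*$. Given $w$, this process is independent of $w'$. For at least one of the two signs of $w'$ we have $|\Theta_t\tilde w|^2\ge\rho^2|\Theta_tw|^2>L_0/d$. In that case $A$ also occurs in the modified process, since the two processes can be coupled to agree until the switch. Hence $\mathbb P(A)\ge\delta/4$ on average over $w$ and $\tilde w$. Now \eqref{e:change} and \eqref{e:KLrec} give $\lambda K\tau^k\ge cL_0$, as required.
\end{proof}

It remains to prove the two lemmas. In both, $R$ is regular and $\varrho=\frac12\sqrt{L/d}$.

\begin{lemma}\label{l:fisher}
There is a constant power $\lambda$ of $\log d$ with the following property. If $B+\sqrt N\le L\le d/\lambda$, then there is a subset $G$ of the sphere with measure at least $1/2$ such that every unit vector $w$ with $\dist(w,G)<\varrho$ satisfies
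\[
\E_0(\Lambda_w-1)^2\le\lambda\Bigl(\frac Ld\Bigr)^k,\qquad\E_0\frac{|\nabla\Lambda_w|^2}{\Lambda_w}\le\lambda B\Bigl(\frac Ld\Bigr)^{k-1}.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{l:chaos} below with $f=\zeta_j(Y)$ to the terms $j\le J$ of \eqref{e:lr}. We take $(s,\nu)=(j,0)$ for the terms themselves and $(s,\nu)=(j-1,1)$ for their Euclidean gradients, which dominate the gradients along the sphere. The bounds decrease geometrically in $j$ if $d/L$ exceeds a sufficiently high power of $\log d$. By Markov's inequality there is a set $G$ of measure at least $1/2$ such that, within distance $\varrho$ of $G$, the first claim holds and
\[
\E_0|\nabla\Lambda_w|^2\le\lambda B(L/d)^{k-1}.
\]
This settles the contribution of $\{\Lambda_w\ge1/2\}$ to the second claim.

Let $A:=\{\Lambda_w<1/2\}$. Chebyshev's inequality gives $P_w(A)\le P_0(A)/2\le\lambda(L/d)^k$. Write $p(x):=P_w(R=x)$, which is positive by (ii) because \eqref{e:teacher} has a positive density given $X$. Differentiating this density shows that $\nabla p(x)$ is a constant multiple of the tangential part of $\E_w[\xi X1_{\{R=x\}}]$. Since $X$ is standard Gaussian,
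\begin{align*}
|\nabla p(x)|^2&\le C\,\E_w[\xi^21_{\{R=x\}}]\sup_{|u|=1}\E_w[(u\cdot X)^21_{\{R=x\}}]\\
&\le C\,\E_w[\xi^21_{\{R=x\}}]\;p(x)\log\frac e{p(x)} .
\end{align*}
So the contribution of $A$ is at most $C\,\E_w[1_A\,\xi^2\log(e/p(R))]$. As $R$ has at most $e^B$ values, $P_w(\log(1/p(R))>B+t)\le e^{-t}$ for $t\ge0$. By H\"older's inequality the contribution is at most
\[
CB\,P_w(A)^{1-1/(2k)}\le\lambda B(L/d)^{k-1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:chaos}
Let $L\ge B+\sqrt N$, $0\le s\le J$ and $\nu\in\{0,1\}$. Let $f$ be a complex function of $Y,V_1,\dots,V_N$, and put
\[
\Phi(w):=\sup_{v\in\R^d,\ |v|\le\varrho}\Bigl(\E_0\bigl|\E_0[f\,((w+v)\cdot V)^s\,V^{\otimes\nu}\mid R]\bigr|^2\Bigr)^{1/2}.
\]
If $w$ is uniform on the sphere, then
\[
\|\Phi(w)\|_2\le\lambda^{s+1}(L/d)^{s/2}B^{\nu/2}\|f\|_8 ,
\]
where $\|f\|_8$ is taken under $P_0$ and $\lambda$ does not depend on $s$, $L$, $f$ or $R$.
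\end{lemma}

\begin{proof}
Let $\mathcal H$ be the space of $(\mathbb C^d)^{\otimes\nu}$-valued functions of $R$, viewed as a real Hilbert space with the norm of $L^2(P_0)$. For a symmetric $\mathcal H$-valued tensor $T$ of order $l\le J$ on $\R^d$, let $\sigma_a(T)$ be its operator norm as a map $(\R^d)^{\otimes a}\to\mathcal H\otimes(\R^d)^{\otimes(l-a)}$. Define the norm
\[
\tn T:=\sum_{a=0}^lL^{a/2}\sigma_a(T).
\]
Clearly $|T(v,\dots,v)|\le\tn T$ whenever $|v|\le\sqrt L$.

\emph{Step 1.} We show that $T:=\E_0[fV^{\otimes l}\otimes V^{\otimes\nu}\mid R]$ satisfies
\begin{equation}\label{e:flat}
\tn T\le\lambda^{l+1}L^{l/2}B^{\nu/2}\|f\|_4 .
\end{equation}
For a tensor $A$ of order $c$ with $|A|=1$, the polynomial $P_A:=\langle V^{\otimes c},A\rangle$ has $\|P_A\|_2^2\le2^cc!$. By (ii), H\"older's inequality and hypercontractivity,
\[
\E_0[|P_A|^2\mid R=x]\le e\,\|P_A\|_{2B}^2\le e\,(4cB)^c
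\]
for every value $x$. Now let $A'$ have order $a$ and norm one, and take $c=l-a+\nu$. Duality and the conditional Cauchy--Schwarz inequality give
\[
\bigl|\E_0[fP_{A'}V^{\otimes c}\mid R]\bigr|^2\le e\,(4cB)^c\,\E_0[|fP_{A'}|^2\mid R].
\]
We take expectations and use $\|P_{A'}\|_4\le(6a)^{a/2}$. This yields $\sigma_a(T)\le\lambda^{l+1}B^{(l-a+\nu)/2}\|f\|_4$. Since $B\le L$, we obtain \eqref{e:flat}.

\emph{Step 2.} We iterate the matrix Khintchine inequality, a device that goes back to \cite{HP}. For $d_1\times d_2$ matrices $A_i$ and independent standard normal variables $g_i$, it states that
\[
\E\Bigl\|\sum_ig_iA_i\Bigr\|_{\mathrm{op}}^2\le2\bigl(1+\log(d_1+d_2)\bigr)\max\Bigl\{\Bigl\|\sum_iA_i^\top A_i\Bigr\|_{\mathrm{op}},\Bigl\|\sum_iA_iA_i^\top\Bigr\|_{\mathrm{op}}\Bigr\},
\]
see \cite[Section 4.1]{Tr}. Let $T$ be any symmetric $\mathcal H$-valued tensor of order $l$ with $1\le l\le J$. Its entries span a space of dimension at most $d^l$, so the logarithm is $O(\log^2d)$. Contract one index of $T$ with a standard Gaussian vector $g$. The operator defining $\sigma_a(T(\cdot,g))$ is a Gaussian matrix series, and the two terms in the maximum are $\sigma_a(T)^2$ and $\sigma_{a+1}(T)^2$. Summing over $a$ gives
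\[
\bigl\|\,\tn{T(\cdot,g)}\,\bigr\|_2\le\lambda\tn T .
\]
Let $H_c(g):=\E[(g+\mathrm ig')^{\otimes c}\mid g]$ be the Hermite tensor, where $g'$ is an independent copy of $g$. If $g=c^{-1/2}(g^{(1)}+\dots+g^{(c)})$ with independent standard Gaussian vectors, then Wick's formula gives
\[
H_c(g)=c^{c/2}\,\E[g^{(1)}\otimes\dots\otimes g^{(c)}\mid g].
\]
Indeed, given $g$, distinct $g^{(i)}$ have mean $g/\sqrt c$ and cross-covariance $-I_d/c$. Contracting $c\le l$ times and applying Jensen's inequality, we get
\begin{equation}\label{e:contract}
\bigl\|\,\tn{T(\cdot,H_c(g))}\,\bigr\|_2\le\lambda^c\tn T .
\end{equation}

\emph{Step 3.} The binomial theorem and the Hermite expansion of monomials give
\[
((g+v)\cdot V)^s=\sum_{a+2i+c=s}\frac{s!}{a!\,2^i\,i!\,c!}\,(v\cdot V)^a\,(V\cdot V)^i\,\langle V^{\otimes c},H_c(g)\rangle .
\]
The coefficients sum to at most $\lambda^s$. By \eqref{e:trace} we may replace $V\cdot V$ by $Q$ inside the conditional expectation. We have $\|fQ^i\|_4\le\lambda^iN^{i/2}\|f\|_8\le(\lambda L)^i\|f\|_8$. We apply \eqref{e:flat} and \eqref{e:contract} with $fQ^i$ in place of $f$ and with $l=a+c$. This yields
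\[
\Bigl\|\sup_{|v|\le\sqrt L}\bigl|\E_0[f\,((g+v)\cdot V)^sV^{\otimes\nu}\mid R]\bigr|_{\mathcal H}\Bigr\|_2\le\lambda^{s+1}L^{s/2}B^{\nu/2}\|f\|_8 .
\]
Finally let $w=g/|g|$. The event $\sqrt d/2\le|g|\le2\sqrt d$ has probability at least $1/2$ and is independent of $w$. On this event, homogeneity shows that $\Phi(w)$ is at most $(2/\sqrt d)^s$ times the supremum above. This proves the lemma.
\end{proof}

\end{document}
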